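# The Price of Finite Memory for AoI in M/G/1/1 Queues with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless status update system with Poisson arrivals and iid service times, in which a preempted packet is lost. Probabilistic preemption tosses a coin and stores nothing, whereas an optimal policy may consult the exact age of information (AoI) and the exact elapsed service time. We determine how fast the gap closes as memory is added. A $k$-state policy is a randomized continuous-time Markov controller with $k$ states and no clock, designed for the given arrival rate and service time distribution. In the worst case over all rates and distributions, the relative excess of the best $k$-state policy over the causal optimum has exact order $(\ln^2k/k)^{1/3}$ for the average AoI. For the average peak AoI (PAoI), it has exact order $(\ln^2k/k)^{1/2}$.

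## I. Introduction

A monitor can act well only if its information about the observed process is recent. The AoI [1] and the PAoI [2] are the standard measures of this freshness. Both can be reduced by letting a new packet preempt the one in service, provided that preemption happens at the right moments.

Moltafet, Sadjadpour, Rezki, Codreanu, and Yates [3] showed that preempting with a tuned probability $\theta$ can beat both always preempting and never preempting. Their policy needs neither a clock nor memory. An optimal policy, in contrast, has a two-dimensional continuous state [4]. This raises the question of how much must be added to the coin to make it nearly optimal.

### A. Contributions

We answer this question up to constant factors for Markov controllers without a clock.

- For every arrival rate and service time distribution, $O(\varepsilon^{-3}\ln^2(1/\varepsilon))$ states bring the average AoI within a factor $1+\varepsilon$ of the causal optimum. For the average PAoI, $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ states suffice. No density or moment assumption is needed.
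- Both counts, including the logarithms, are necessary in the worst case.

The exponents differ because the PAoI requires timing only the packet in service, while the AoI also requires tracking the staleness of the sink. We prove that, in the worst case, the numbers of states needed for these two tasks multiply.

### B. Related work

The preemptive and non-preemptive M/G/1/1 queues were analyzed in [5], and fixed preemption probabilities in [3], [6]. Probabilities that depend on the elapsed service time were analyzed and tuned in [7], [8]. Service deadlines for sources that generate packets at will were studied in [9], [10], and slotted models in [11], [12]. Optimality equations over causal preemption policies were derived in [4], [13]. To our knowledge, the memory needed to approach the optimum has not been characterized.

Our proofs draw on several earlier ideas. Aldous and Shepp [14] proved by a martingale argument that a phase-type distribution with $k$ phases has squared coefficient of variation at least $1/k$. Section IV-C adapts their use of quadratic variation. Norris, Peres, and Zhai [15] bounded hitting probabilities by averaging over an intermediate time, and proved a bound of order $\sqrt k/t$ for reversible chains. Lemma 5 combines this averaging with the cumulative residual entropy [16] and does not require reversibility. Representing memory states by affine value functions goes back to [17].

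## II. System Model and Main Results

Packets are generated by a Poisson process of rate $\lambda\in(0,\infty)$. Service times are iid copies of $U$, with an arbitrary distribution function $F_U$ on $(0,\infty)$, and are not known in advance. There is one server and no buffer.

At each arrival, whether the server is busy or idle, a *causal policy* admits or discards the packet using the past and independent randomness. An admitted packet starts service at once, and any packet already in service is lost.

**$k$-State Policy:** The policy has a memory with $k$ values and sees whether the server is busy. Between events, the memory evolves as a time-homogeneous continuous-time Markov chain. At an arrival, the policy draws a decision and a new memory value. At a delivery, it draws a new memory value. All rates and probabilities depend only on the current memory value and server status. They may be designed with knowledge of $\lambda$ and $F_U$.

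The probabilistically preemptive policy of [3] is a one-state policy.

### A. AoI and PAoI Definition

The AoI $\delta(t)$ is the time since the generation of the last delivered packet. The system starts idle with $\delta(0)=0$. Let $Y_i$ be the $i$th interdeparture time and $T_i$ the system time of the $i$th delivered packet, with $T_0=0$. The $i$th PAoI is $A_i=Y_i+T_{i-1}$. The averages of a policy are
$$
\Delta=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\delta(s)\,ds,\qquad
\bar A=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E A_i .
$$
Let $\Delta^*,\bar A^*$ be their infima over causal policies, and $\Delta_k,\bar A_k$ their infima over $k$-state policies.

**Theorem 1.** *There are absolute constants $c,C,k_0>0$ such that, for all $k\ge k_0$,*
$$
c\Big(\frac{\ln^2k}{k}\Big)^{1/3}\le\sup_{\lambda,F_U}\frac{\Delta_k}{\Delta^*}-1\le C\Big(\frac{\ln^2k}{k}\Big)^{1/3},\tag{1}
$$
$$
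c\Big(\frac{\ln^2k}{k}\Big)^{1/2}\le\sup_{\lambda,F_U}\frac{\bar A_k}{\bar A^*}-1\le C\Big(\frac{\ln^2k}{k}\Big)^{1/2}.\tag{2}
$$

**Remark 1.** The lower bounds are worst-case statements. The distributions that prove them have atoms and depend on $k$, and the one for (1) uses a large $\lambda$. For a fixed system, convergence may be faster.

**Remark 2.** The policies that achieve the upper bounds use spontaneous memory transitions. The lower bounds also cover policies whose memory changes only at arrivals and deliveries.

**Corollary 1.** *As $\varepsilon\to0$, the least number of memory bits $\log_2k$ that guarantees a factor $1+\varepsilon$ for all $\lambda$ and $F_U$ is*
$$
m\log_2(1/\varepsilon)+2\log_2\ln(1/\varepsilon)+O(1),
$$
*where $m=3$ for the average AoI and $m=2$ for the average PAoI.*

### B. Phases and Timers

Admissions and deliveries divide time into *phases*, each busy ($\mathsf B$) or idle ($\mathsf I$). The *cutoff* $R\in(0,\infty]$ of a phase is the time until the next admission if no delivery intervenes. We set $U=\infty$ in an idle phase. A phase then lasts $X=U\wedge R$, where $\wedge$ denotes the minimum, and a busy phase ends in a delivery if $U\le R$.

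A *$k$-state timer* is a Markov chain with $k$ states and one additional absorbing state, whose absorption rates are at most $\lambda$. It *fires* when it is absorbed. Under a $k$-state policy, given the past at the start of a phase, $R$ is the firing time of such a timer. In particular, $R$ is independent of $U$ and has hazard rate at most $\lambda$.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## III. Derivation of the Upper Bounds

Fix a small $\varepsilon>0$ and put $M=2\varepsilon^{-2}$. We first describe a near-optimal policy by affine functions in Lemma 2. Lemma 3 reduces these functions to $O(1/\varepsilon)$ modes, and Lemma 4 gives each mode a timer.

### A. Average AoI

Choose the time unit so that $\Delta^*=1$.

**Lemma 1.** *We have $\lambda\ge1$ and, for all $t\geq 0$,*
$$
F_U(t)\le e(t+1/\lambda),\qquad F_U(t)\lesssim\mathbb E[U\wedge t]+1/\lambda.\tag{3}
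$$

*Proof.* The AoI is at least the time since the last arrival, so $\lambda\ge1$.

For $r\le\lambda$, admitting each arrival with probability $r/\lambda$ gives an always-preempting queue of rate $r$. Its average AoI is $1/(r\mathbb Ee^{-rU})$ [3], [5]. This holds for any $F_U$, by Wald's identity applied to the interarrival gaps read backwards. Taking $r=1/(t+1/\lambda)$ gives $F_U(t)/e\le\mathbb Ee^{-rU}\le1/r$.

The second bound is trivial if $\lambda\le4e$. Otherwise $F_U(1/(4e))\le1/2$, so $\mathbb E[U\wedge t]\gtrsim t\wedge1$, and the first bound implies the second. ∎

**Lemma 2.** *There is $\rho\in[0,1+\varepsilon]$ with the following property. For each $\sigma\in\{\mathsf I,\mathsf B\}$ and $y\ge0$, there are a line $\ell_{\sigma,y}(x)=a+wx$ and a cutoff $R\le M$ with hazard rate at most $\lambda$ on $[0,M)$. Define*
$$
v_\sigma(y)=\ell_{\sigma,y}(y),\qquad \mathcal C(x,t)=(x-\rho)t+t^2/2,
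$$
$$
J(t)=\mathcal C(x,U\wedge t)+\mathbf 1_{\{U\le t\}}v_{\mathsf I}(U)+\mathbf 1_{\{U>t\}}\ell_{\mathsf B,y+R}(x+t).
$$
*Put $\mu=\mathbb E[R\wedge1]$ if $\sigma=\mathsf B$, and $\mu=1$ if $\sigma=\mathsf I$. Then, for all $x\ge0$:*

*(a) $|a|\lesssim1$, $\;0\le w\le9$, $\;v_\sigma(x)\le\ell_{\sigma,y}(x)$, and $v_{\mathsf I}(x)-v_{\mathsf B}(x)\lesssim(1+x)/\lambda$;*

*(b) $1/\lambda+\Pr(U\le R)+\mathbb EX+\mathbb EX^2\lesssim\mu$;*

*(c) $|\mathbb EJ(R)-\ell_{\sigma,y}(x)|\lesssim\varepsilon\mu(1+x)$.*

*Proof.* Consider minimizing $\mathbb E\int_0^\infty e^{-rt}\delta(t)\,dt$. The state consists of the AoI and, if the server is busy, the elapsed service time. A Borel decision problem with nonnegative costs and finitely many actions has a deterministic stationary policy that is optimal from every state [18]. We use this policy.

Let $\rho/r$ be the optimal cost from the idle state with AoI zero. The upper limit of Abel means is at most that of time averages, so we can fix $r\le\varepsilon/\lambda$ with $\rho\le1+\varepsilon$. Subtract $\rho/r$ from all optimal costs, and let $v_\sigma(y)$ be the resulting value at the start of a phase of type $\sigma$ with AoI $y$. Optimal costs increase with the AoI, so $v_{\mathsf I}\ge0$.

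From any state with AoI $y$, the value is
$$
\mathbb E\Big[\int_0^We^{-rt}(y+t-\rho)\,dt+e^{-rW}v_{\mathsf I}(T)\Big],\tag{4}
$$
where $W$ is the time to the next delivery and $T$ is the system time of that packet. Put $w=\mathbb E\int_0^We^{-rt}dt$. Since $t-\rho\ge1-3\cdot\mathbf 1_{\{t<3\}}$, the value (4) is at least $(y+1)w-9$.

For the idle state with $y=0$, this gives $w\le9$. Using the same decisions from AoI $y$ gives $v_{\mathsf I}(y)\le9y$. A busy system can imitate an idle one, so every state with AoI $y$ has value at most $9y$. Hence $w\le9$ from every state. It follows that $\Pr(W>36)\le1/2$ from every state, so $W$ has a uniform exponential tail.

Define $\ell_{\sigma,y}(x)$ by replacing $y$ with $x$ in the integrand of (4), keeping the law of $(W,T)$. This is the cost of a feasible policy started at AoI $x$, so it is at least $v_\sigma(x)$. From the start of a phase $T\le W$, so $|a|\lesssim1$. Admitting the first arrival gives the last inequality in (a).

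Let $R_0$ be the cutoff of the optimal policy, and put $X_0=U\wedge R_0$ and $R=R_0\wedge M$. The hazard bound gives $\mu\gtrsim1/\lambda$, and (3) gives $\Pr(U\le R)\lesssim\mu$. Since $\Pr(X_0>1)\le\mu$, the uniform tail bound gives $\mathbb EX_0^p\lesssim\mu$ for $p=1,2,3$. This proves (b).

Conditioning on the first phase gives (c) as an exact identity, with $R_0$ in place of $R$ and with discount factors. Removing these factors changes it by $\lesssim r(1+x)$. Truncating $R_0$ changes it by
$$
\lesssim(1+x)\,\mathbb E[X_0^2;X_0>M]\le(1+x)\,\mathbb EX_0^3/M .
$$
Both errors are $\lesssim\varepsilon\mu(1+x)$. ∎

For the busy lines, write $s(y)=a-w$. Comparing intercepts and slopes in Lemma 2(c), and using (a) and (b), gives for $\sigma=\mathsf B$
$$
\mathbb E[s(y+R)-s(y)]\lesssim\mu.\tag{5}
$$

There may be arbitrarily many preemptions per delivery, so a rounding error of order $\varepsilon$ at each one would be too large. The next lemma makes the error proportional to the increase in $s$.

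**Lemma 3.** *There are sets $\mathcal Y_{\mathsf I},\mathcal Y_{\mathsf B}$ of size $\lesssim1/\varepsilon$ such that:*

*(a) for each $\sigma$ and $y'$, some $\hat y\in\mathcal Y_\sigma$ has $|\ell_{\sigma,\hat y}(x)-\ell_{\sigma,y'}(x)|\lesssim\varepsilon(1+x)$ for all $x\geq0$;*

*(b) for $y\in\mathcal Y_{\mathsf B}$ and $y'\ge y$, some random $\hat y\in\mathcal Y_{\mathsf B}$ has, for all $x\ge0$,*
$$
\mathbb E\ell_{\mathsf B,\hat y}(x)-\ell_{\mathsf B,y'}(x)\lesssim\varepsilon\big(s(y')-s(y)+1/\lambda\big)(1+x).
$$

*Proof.* Fix $\sigma$. For $y<y'$, Lemma 2(a) gives $y(w-w')\le a'-a\le y'(w-w')$. Thus $s=a-w$ is nondecreasing in $y$, and the points $(s,a)$ lie on a convex graph with slopes in $[0,1]$.

Choose finitely many of these points whose $s$-values are $(\varepsilon/\lambda)$-dense in the range of $s$, and join them into a polygonal line. Label each vertex by $\lfloor s/\varepsilon\rfloor$ and $\lfloor m/\varepsilon\rfloor$, where $m$ is the slope to its right. Keep the two endpoints and every vertex at which a label changes. Both labels are monotone, so $\lesssim1/\varepsilon$ vertices are kept. This gives (a).

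For (b), replace $y'$ by the vertex nearest in $s$, at a cost of at most $\varepsilon(1+x)/\lambda$. Its abscissa $s_1$ is at least $s(y)$. Round it to one of the two neighboring kept vertices so that the mean of $s$ is preserved. The slopes between these vertices differ by at most $\varepsilon$, and the left vertex has abscissa at least $s(y)$. So the mean of $a$ rises by at most $\varepsilon(s_1-s(y))$, and the mean of $w=a-s$ rises by the same amount. ∎

Put $M_0=\varepsilon^{-2}/\lambda$ and $\gamma(t)=3\varepsilon(t+1/\lambda)$. Call a cutoff *simple* if it has hazard rate at most $\lambda$ on $[0,M_0]$ and otherwise takes a single value $R'\in(M_0,M]$. Each cutoff in Lemma 2 is a mixture of simple ones: draw $R'$ from the law of $R$ given $R>M_0$, and replace all values above $M_0$ by $R'$. If that event is null, take $R'=M$.

**Lemma 4.** *Let $\lambda\ge1$ and let $R$ be simple. There is a timer with $\lesssim\varepsilon^{-2}\ln^2(1/\varepsilon)$ states and firing time $\tilde R$, coupled with $R$, in which each state carries a numerical reading. Given the state from which it fires, $R$ is independent of the holding times. Outside an event $\mathcal E$,*
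$$
R\le\tilde R\le R+\gamma(R),\qquad|\text{reading at time }t-t|\lesssim\varepsilon(1+t)\quad(t\le\tilde R).\tag{6}
$$
*Moreover, with $Q=R+\tilde R+1/\lambda$,*
$$
\Pr(\mathcal E\mid R)\lesssim\varepsilon^{10},\qquad\mathbb E[(Q+Q^2)\mathbf 1_{\mathcal E}\mid R]\lesssim\varepsilon\big((R+1/\lambda)\wedge1\big).\tag{7}
$$

*Proof.* Write $t^\uparrow=t+\varepsilon(t+1/\lambda)$. Take as *scales* the number $R'^\uparrow$ and the numbers $2^i$ and $2^i/\lambda$ for $0\le i\le\lceil\log_2(2M)\rceil$. Let $n_0=\lceil C\varepsilon^{-2}\ln(1/\varepsilon)\rceil$.

Form a grid $0=b_0<b_1<\cdots$ from $M_0^\uparrow$ and, for each scale $\nu$, the multiples of $\nu/n_0$ in $[0,\nu]$. Discard the points above $R'^\uparrow$. Put $d_n=b_n-b_{n-1}$, and define $N$ by $R^\uparrow\in(b_{N-1},b_N]$.

For $b_n\le M_0^\uparrow$, let $q_n=\Pr(N=n\mid N\ge n)$, which is at most $\lambda d_n$. For larger $b_n$, let $q_n=0$. State $n$ has reading $b_n$, fires at an arrival with probability $q_n/(\lambda d_n)$, and advances spontaneously at rate $(1-q_n)/d_n$. After the last grid state comes a final state, which has the same reading and fires at the next arrival.

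The holding time of state $n$ is exponential with mean $d_n$ and is independent of how the state is left. We can therefore couple the timer with $R$ so that it fires from state $N$ if $R\le M_0$, and from the final state otherwise.

Below a scale $\nu$, all the $d_n$ are at most $\nu/n_0$. By the maximal Chernoff bound, the partial sums of these holding times stay within $\varepsilon\nu/4$ of their means, except with probability $2e^{-c\varepsilon^2n_0}$. Let $\mathcal E$ be the event that this fails for some scale, or that the final holding time exceeds $\varepsilon M_0$. For large $C$, the first bound in (7) holds.

The least scale above or equal to $R^\uparrow$ is at most $3(R+1/\lambda)$. Outside $\mathcal E$, state $N$ therefore ends within $\varepsilon(R+1/\lambda)$ of $R^\uparrow$. The final state, if used, adds at most $\varepsilon R$. This proves the first part of (6). The second part follows because every $b_n$ has a scale in $[b_n,\max(1,2b_n)]$.

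Finally, Minkowski's inequality gives $\mathbb E[Q^4\mid R]\lesssim(R+1/\lambda)^4$. By Cauchy–Schwarz, the expectation in (7) is $\lesssim\varepsilon^5M^2\big((R+1/\lambda)\wedge1\big)$, as required. ∎

**Proposition 1.** *Some policy with $\lesssim\varepsilon^{-3}\ln^2(1/\varepsilon)$ states has $\Delta\le(1+C\varepsilon)\Delta^*$.*

*Proof.* The modes are the pairs $(\sigma,y)$ with $y\in\mathcal Y_\sigma$. On entering a mode, the policy draws $R'$ and starts the corresponding timer.

- If the timer fires, the policy admits the packet and samples $R$ given the firing state. It rounds $y+R$ to a busy mode, using Lemma 3(b) if $\sigma=\mathsf B$ and Lemma 3(a) otherwise.
- If a delivery occurs, the policy rounds the current reading to an idle mode by Lemma 3(a).

For now $R'$ may take infinitely many values. We remove this at the end.

Let $x$ be the true AoI at the start of a phase, and $\ell$ the line of its mode. Let $x',\ell'$ be the same quantities for the next phase, and put $\tilde X=U\wedge\tilde R$. By (3), (6) and (7), $\mathbb E\tilde X+\Pr(U\le\tilde R)\lesssim\mu$. We claim that
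$$
\mathbb E[\mathcal C(x,\tilde X)+\ell'(x')]-\ell(x)\lesssim\varepsilon\mu(1+x).\tag{8}
$$
By Lemma 2(c), it suffices to compare the bracket with $J(R)$. We do so in four steps, each costing $\lesssim\varepsilon\mu(1+x)$ in expectation.

1) *Rounding after firing.* Replace $\ell'$ by $\ell_{\mathsf B,y+R}$. The cost is within the bound by Lemma 3, (5), and $\mathbb E\tilde X\lesssim\mu$.

2) *The event $\mathcal E$.* The remaining difference from $J(R)$ is $\lesssim(1+x)(Q+Q^2+\mathbf 1_{\{U\le Q\}})$. Since $F_U(Q)\le2eQ$, (7) applies. We now work outside $\mathcal E$.

3) *Rounding after a delivery.* If the reading is $b$, Lemma 2(a) gives $\ell_{\mathsf I,b}(U)\le v_{\mathsf I}(U)+18|b-U|$. Replacing $\ell'(U)$ by $v_{\mathsf I}(U)$ thus costs $\lesssim\varepsilon(1+\tilde X)\mathbf 1_{\{U\le\tilde R\}}$. The bracket has now become $J(\tilde R)$.

4) *Late firing.* If $U\le R$, then $J(\tilde R)=J(R)$. Otherwise $X=R$, and Lemma 2(a), with $\ell_{\mathsf B,y+R}(x+R)\ge v_{\mathsf B}(R)$, gives
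$$
J(\tilde R)-J(R)\lesssim(1+x+X)\gamma(X)+\frac{1+R}{\lambda}\mathbf 1_{\{R<U\le R+\gamma(R)\}}.
$$
Lemma 2(b) bounds the first term. It also bounds the second when $R>M_0$, because then $1/\lambda\le\varepsilon X$.

On $[0,M_0]$, the density of $R$ at $t$ is at most $\lambda\Pr(R>t)$, and only $t\in[U-\gamma(U),U)$ contributes. The contribution is therefore at most
$$
\mathbb E[(1+U)\gamma(U);\,R>U-\gamma(U)].
$$
On this event $U\lesssim X+1/\lambda$, so the expectation is $\lesssim\varepsilon\mu$. This proves (8).

Let $\chi$ indicate that the phase is idle or ends in a delivery. Outside $\mathcal E$ we have $R\wedge1\le\tilde X+\chi$, so $\mu\lesssim\mathbb E[\tilde X+\chi]$. Hence, for all $x\ge0$,
$$
\mathbb E\big[\mathcal C(x,\tilde X)+\ell'(x')-\ell(x)-C\varepsilon(1+x)(\tilde X+\chi)\big]\le0.\tag{9}
$$
The left side is affine in $x$, and its two coefficients are averages over $R'$. By Carathéodory's theorem, a law of $R'$ with at most three values gives the same coefficients. With this law in each mode, the policy has the stated number of states.

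Sum (9) up to the first phase boundary $\tau$ after time $t$. The lines telescope and are bounded below. We also have $\sum x\tilde X\le\int_0^\tau\delta$ and $\sum x\chi\le3\tau$, the latter because the peaks sum to at most $2\tau$ and the system times to at most $\tau$.

The expected number of busy phases is at most $\lambda\mathbb E\tau$, so the second bound in (3) gives $\mathbb E\sum\chi\lesssim1+\mathbb E\tau$. Therefore
$$
(1-C\varepsilon)\,\mathbb E\int_0^\tau\delta\le(\rho+C'\varepsilon)\,\mathbb E\tau+C'.
$$
Since $\mathbb E\tau-t$ is bounded in $t$, the result follows. ∎

### B. Average PAoI

**Proposition 2.** *Some policy with $\lesssim\varepsilon^{-2}\ln^2(1/\varepsilon)$ states has $\bar A\le(1+C\varepsilon)\bar A^*$.*

*Proof.* Let $v$ be the minimum of $\mathbb E[W+T]$ starting from an admission. Since $\sum_{i\le n}A_i\ge\sum_{i<n}(Y_i+T_i)$, we have $\bar A^*\ge1/\lambda+v$. Choose the time unit so that $1/\lambda+v=1$.

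By [18], a stationary policy attains $v$. Its cutoff satisfies $\mathbb EJ(R)=v$, where now
$$
J(t)=U\wedge t+U\mathbf 1_{\{U\le t\}}+v\mathbf 1_{\{U>t\}}.
$$
Once the elapsed service time exceeds $v$, keeping the packet costs more than $v$. We may therefore take the hazard rate of $R$ to be $\lambda$ beyond $v$.

Put $p=\Pr(U\le R)$ and $\mu=\mathbb E[R\wedge1]$. Then $\mathbb EX\le p$ and $1/\lambda\lesssim\mu\le\mathbb EX+p\le2p$. Also $\Pr(R>v)\lesssim\mu$, since either $v\ge1/2$ or $1/\lambda\ge1/2$. Truncating $R$ at $M$ thus changes $\mathbb EJ(R)$ and $p$ by $\lesssim\varepsilon p$.

Apply Lemma 4 to the truncated cutoff, drawing $R'$ as before. On $\mathcal E$ we have $J(\tilde R)-J(R)\le2\tilde R+\mathbf 1_{\{U\le R\}}$, which contributes $\lesssim\varepsilon p$ by (7). Outside $\mathcal E$,
$$
J(\tilde R)-J(R)\le2\gamma(X)+(R-v)^+\mathbf 1_{\{R<U\le R+\gamma(R)\}}.
$$
The first term and the atom at $M$ each contribute $\lesssim\varepsilon p$. For $v<t<M$, the density of $R$ multiplied by $t-v$ is $\lesssim pe^{-t/2}$. Its integral over $[U-\gamma(U),U)$ is $\lesssim\varepsilon p$ for every $U$.

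Since $\Pr(U\le\tilde R)\ge p/2$, we obtain
$$
\mathbb E\big[U\wedge\tilde R+(U-v-C\varepsilon)\mathbf 1_{\{U\le\tilde R\}}\big]\le0 .
$$
Some single value of $R'$ satisfies the same inequality. Use its timer in every busy phase, and admit the first arrival in every idle phase. Wald's identity gives $\bar A\le1/\lambda+v+C\varepsilon$. ∎

## IV. Derivation of the Lower Bounds

We first bound how sharply a timer can fire. We then construct a service profile that demands sharp firing at many time scales. This gives the PAoI bound directly. For the AoI bound, we combine the profile with a second, much slower timing task.

### A. The Precision of a Timer

**Lemma 5.** *For a timer with any initial distribution, let $F$ be the distribution function of its firing time. Let $p_i(s)$ be the probability of state $i$ at time $s$, and $f_i$ the firing density from state $i$. For every set $\mathcal A$ of states other than the absorbing one, and every $t$ with $F(t)>0$,*
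$$
\int_0^t\sum_{i\in\mathcal A}p_i(s)f_i(t-s)\,ds\le F(t)\sqrt{2|\mathcal A|\ln(1/F(t))}.
$$

*Proof.* Call the absorbing state $0$. Let $n_i(s)$ be the probability of absorption from $i$ within time $t-s$, and let $N_s$ be $n_i(s)$ evaluated at the state occupied at time $s$. Abbreviate $f_i=f_i(t-s)$, with $f_0=0$. With transition rates $q_{im}$, the backward equation is
$$
-n_i'=f_i=\sum_mq_{im}(n_m-n_i).\tag{10}
$$
The $n_i$ are analytic, so $[0,t]$ splits into finitely many intervals on which their order is fixed. On each, label the states so that $1=n_0\ge n_1\ge\dots\ge n_K$. Put $n_{K+1}=0$ and $G_i=p_0+\dots+p_i$, which is positive for $s>0$.

Let $\varphi(g)=-g\ln g$ and
$$
H(s)=\int_0^1\varphi(\Pr(N_s>a))\,da=\sum_i\varphi(G_i)(n_i-n_{i+1}).
$$
Put $\psi_l=\sum_{i\ge l}\varphi'(G_i)(n_i-n_{i+1})$. Since $\varphi'$ decreases, $\psi_m-\psi_l\ge\varphi'(G_{l-1})(n_m-n_l)$ for all $m$ and all $l\ge1$. The forward equation and (10) give
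$$
\begin{aligned}
H'&=\sum_{l\ge1}f_l\big[\varphi(G_{l-1})-\varphi(G_l)\big]+\sum_{l\ge1}p_l\sum_mq_{lm}(\psi_m-\psi_l)\\
&\ge\sum_{l\ge1}f_l\big[\varphi(G_{l-1})+p_l\varphi'(G_{l-1})-\varphi(G_l)\big]\ge\sum_{l\ge1}\frac{f_lp_l^2}{2G_l}.
\end{aligned}
$$
The function $H$ is continuous and nonnegative, and $H(t)=\varphi(F(t))$. Hence
$$
\int_0^t\sum_l\frac{f_lp_l^2}{G_l}\,ds\le2F(t)\ln(1/F(t)).\tag{11}
$$

Next fix a state, with current label $l$, and let $L(s)=\mathbb E(N_s-n_l)^+$. Put $\chi_i=(n_i-n_l)^+$. The difference $\chi_m-\chi_i$ is at least $n_m-n_i$ for $i\le l$, and is nonnegative for $i>l$. Thus
$$
L'\ge\sum_{i<l}p_i(f_l-f_i)+\sum_{i\le l}p_if_i=f_lG_l.
$$
As $L(0)\geq0$ and $L(t)=F(t)$, each state satisfies $\int_0^tf_lG_l\,ds\le F(t)$. Sum this over $\mathcal A$ and combine it with (11) by Cauchy–Schwarz. ∎

**Proposition 3.** *Let $\lambda=1$. There is an absolute $c_0>0$ with the following property. For every large $K$, put $\eta=c_0\ln K/\sqrt K$. There is a right-continuous nondecreasing function $\Phi$, constant on $[K,\infty]$, with $0\le\Phi(t)\le2t$, such that:*

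*(a) $\mathbb E\Phi(R^*)=\mathbb ER^*$ for a cutoff $R^*$ whose hazard rate is at most $1$ and equals $1$ beyond $K$;*

*(b) $\mathbb E\Phi(R)\le(1+1/u)\,\mathbb E[R\wedge u]$ for all $u\ge K$ and all $R$ with hazard rate at most $1$;*

*(c) $\mathbb E\Phi(R)\le(1-\eta)\,\mathbb E[R\wedge K]$ for the firing time $R$ of every $K$-state timer.*

*Proof.* Let $n=\lfloor(\ln K)/20\rfloor$ and $b_j=e^{n+j}$ for $1\le j\le n$, so that $b_n\le K^{1/10}$. Define
$$
D(t)=\begin{cases}-t,&t<b_1,\\(1+b_j-t)/2,&b_j\le t<b_{j+1},\ j<n,\\1,&t\ge b_n,\end{cases}
\qquad\Phi(t)=t+D(t)-\int_0^tD^+ .
$$
Here $D^\pm$ are the positive and negative parts. The function $\Phi$ vanishes before $b_1$, has upward jumps and nonnegative slope, is at most $t+1$, and is constant after $b_n$.

If $R$ has survival function $S$ and density $f\le S$, then for $u\ge K$,
$$
\mathbb E[R\wedge u]-\mathbb E\Phi(R)=\int_0^u\Theta-S(u),\qquad\Theta=D^+(S-f)+D^-f\ge0.\tag{12}
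$$
Since $S(u)\le\mathbb E[R\wedge u]/u$, this proves (b). The hazard rate $\mathbf 1_{\{D>0\}}$ makes $\Theta=0$, and letting $u\to\infty$ proves (a). Let $S^*$ be the survival function of this $R^*$.

Suppose that a $K$-state timer violates (c). We derive a contradiction in three steps.

1) *The timer follows $R^*$.* Let $L=\int_0^K\Theta$. By (12), $L\le2\eta\,\mathbb E[R\wedge K]$. Also $\int_{b_n}^KS\le1+L$. Therefore
$$
L\lesssim\eta\Big(1+\int_0^{b_n}S\Big),\tag{13}
$$
and in particular $L\le K^{-1/3}$ for large $K$.

Comparing the differential equations of $S$ and $S^*$ gives $|S-S^*|\le\int_0^K|\mathbf 1_{\{D>0\}}S-f|$ on $[0,K]$. The integrand is at most $1$, and it equals $\Theta/|D|$ where $D\neq0$. Splitting at $|D|=K^{-1/6}$ yields $|S-S^*|\lesssim nK^{-1/6}=o(e^{-n})$.

Thus $S$ is of order $e^{-j}$ on $[b_{j-1},b_j]$, where $b_0=0$. Now (13) improves to $L\lesssim\eta ne^n$.

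2) *Some scale has few states.* Put $t_j=b_j/2$. Let $\mathcal A_j$ be the set of states from which the firing time lies in $[t_j/2,t_j+1]$ with probability at least $1/10$. These intervals are disjoint, so $\sum_j|\mathcal A_j|\le10K$. The intervals $[t_j,2t_j+1]$ are disjoint as well. Hence some $j<n$ has
$$
|\mathcal A_j|\lesssim K/n,\qquad\int_{t_j}^{2t_j+1}\Theta\lesssim\eta e^n .
$$

Write $\tau=t_j$. Condition on $R>\tau$ and move the time origin to $\tau$. From now on $F,S,f,p_i$ refer to this conditioned timer, and $D$ is shifted accordingly. Then $\int_0^{\tau+1}\Theta\lesssim\eta\tau$. We have $D^-\gtrsim\tau$ on $[0,\tau)$ and $D^+\ge1/4$ on $[\tau,\tau+1/2]$. So, for an absolute $C_1\ge1$,
$$
F(\tau)\le C_1\eta,\qquad\int_\tau^{\tau+1/2}(S-f)\le\xi:=C_1\eta\tau.\tag{14}
$$
Both $\xi$ and $\xi^2/\eta$ tend to zero as $K\to\infty$. Moreover $F(\tau+4\xi)\ge\xi$. Otherwise $S\ge1/2$ on $[\tau,\tau+4\xi]$, and (14) would force $f$ to have mass at least $\xi$ there.

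3) *The rise of $F$ is too sharp.* Fix $s\le\tau/2$ and a state $i\notin\mathcal A_j$. Started from $i$ at time $s$, the timer fires in $[\tau,\tau+1/2]$ with probability less than $1/10$. So one of two things holds:

- it fires before $\tau$ with probability at least $1/2$; or
- its survival probability stays at least $2/5$ on $[\tau,\tau+1/2]$, and its version of the integral in (14) is at least $1/10$.

Hence $\sum_{i\notin\mathcal A_j}p_i(s)\le2F(\tau)+10\xi\lesssim\xi$.

For $t\ge\tau$, average the identity $f(t)=\sum_ip_i(s)f_i(t-s)$ over $s\in[0,\tau/2]$. Since $f_i\le1$, Lemma 5 gives
$$
f(t)\lesssim\frac{F(t)}\tau\sqrt{|\mathcal A_j|\ln(1/F(t))}+\xi\lesssim(F(t)+\eta)\Big(\frac{\sqrt K}\tau+\frac\xi\eta\Big).
$$
The last step uses $F\sqrt{\ln(1/F)}\le(F+\eta)\sqrt{\ln(1/\eta)}$ and $\ln(1/\eta)\lesssim n$.

Divide by $F+\eta$ and integrate over $[\tau,\tau+4\xi]$ to get
$$
\ln(\tau/2)\lesssim\eta\sqrt K+\xi^2/\eta=c_0\ln K+o(1).
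$$
Since $\tau\ge e^n$, this is impossible for small $c_0$ and large $K$. ∎

### B. Average PAoI

**Proposition 4.** *For large $k$, $\sup_{\lambda,F_U}\bar A_k/\bar A^*\ge1+c_0\ln k/\sqrt k$.*

*Proof.* Take $\lambda=1$ and $K=k$. For small $p>0$, put $u=p^{-2}$. Let $F_U=p\Phi$ on $[0,u)$, and place the remaining mass at $u$.

The cutoff $R^*$ delivers with probability at least $p\,\mathbb ER^*$, and $\mathbb E[U;U\le R^*]\to0$ as $p\to0$. Using it in every busy phase, and admitting the first arrival when idle, gives $\bar A^*\le(1+o(1))/p$.

For any $k$-state timer, Proposition 3(c) gives
$$
\Pr(U\le R)\le\big(p(1-\eta)+p^2\big)\mathbb E[R\wedge u],\qquad\mathbb EX\ge(1-p\Phi(\infty))\,\mathbb E[R\wedge u].
$$
Summing over the busy phases between two deliveries gives $\mathbb EY_i\ge1/(p(1-\eta+o(1)))$, uniformly over $k$-state policies. Since $A_i\ge Y_i$, the claim follows as $p\to0$. ∎

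### C. Average AoI

**Proposition 5.** *For large $K\le k$, with $\eta$ as in Proposition 3,*
$$
\sup_{\lambda,F_U}\Delta_k/\Delta^*-1\gtrsim\min(\eta,K/k).
$$

*Proof.* Let $\kappa=2/3$ and $q(t)=\kappa\Phi(\lambda t)/\lambda$. Let $F_U=q$ on $[0,1)$, and place the remaining mass at $1$. A delivery is thus either *fast*, with $U\le K/\lambda$, or *slow*, with $U=1$.

We let $\lambda\to\infty$ and put $\nu=\lambda^{-1/2}$. Constants in $O(\cdot)$ may depend on $k$ and $K$, but not on $\lambda$ or the policy. Constants in $\lesssim$ remain absolute.

1) *A potential function.* Choose $y_0>1$ such that $\int_1^{y_0}(1-e^{\kappa(y-y_0)})\,dy=e^{-\kappa y_0}$. Define
$$
h(0)=0,\qquad h'(y)=1+\tfrac12\big(1-e^{\kappa(y-y_0)}\big)^+,\qquad\rho=h'(0)<3/2 .
$$
Differentiation verifies that
$$
y-\rho+h'(y)=\kappa h(y)+(y-y_0)^+/3.\tag{15}
$$
Put $g(y)=y+\frac12-\rho+h(1)-h(y)$. By the choice of $y_0$, the function $g$ vanishes on $[y_0,\infty)$, and $g(y)\gtrsim(y_0-y)^2$ on $[0,y_0]$.

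The *excess* of a phase that takes the AoI from $x$ to $x'$ is $\int(\delta-\rho)\,dt+h(x')-h(x)$.

- Without a delivery, it is the integral of the right side of (15) over $[x,x+R]$.
- With a slow delivery, it is $g(x)$.
- With a fast delivery, it is $-h(x)+O((1+x)/\lambda)$.

Let $e_x(R)$ be the excess when there is no fast delivery. Given $R$, a fast delivery has probability $q(R)=O(1/\lambda)$. A busy phase therefore has expected excess
$$
\mathbb Ee_x(R)-h(x)\,\mathbb Eq(R)+O\big((1+x)(\mathbb EX+1/\lambda)/\lambda\big).\tag{16}
$$

Consider the policy that admits the first arrival when idle. In a busy phase it uses $R=R^*/\lambda$ if $x<y_0$, and $R=\infty$ otherwise. By Proposition 3(a) and the properties of $g$, the first two terms of (16) sum to at most $O(\lambda^{-2})$. An idle phase has expected excess $O(1/\lambda)$. The mean AoI is bounded, and per unit time there are on average at most $\lambda$ busy phases and $O(1)$ idle ones. Thus
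$$
\Delta^*\le\rho+O(1/\lambda).\tag{17}
$$

2) *Losses of a $k$-state policy.* Fix a $k$-state policy with finite average AoI. Its interdeparture times have exponential tails, because its idle timers must fire and a busy server delivers within unit time with probability at least $e^{-\lambda}$.

For a busy phase, define
$$
\alpha=\kappa(1+\nu)\,\mathbb E[R\wedge\nu]-\mathbb Eq(R),
$$
with expectations conditional on the starting state. By Proposition 3(b), $\alpha\ge0$. For an idle phase, put $\alpha=0$.

For a busy phase with $R\ge1$, let $\omega=g(x)$. For every other phase, let
$$
\omega=\int_0^R\Big[\tfrac13(x+t-y_0)^++\kappa h(x+t)\mathbf 1_{\{t>\nu\}}\Big]dt .
$$
An idle phase has excess at least $\omega$. Since $h$ increases, (16) shows that a busy phase has expected excess at least
$$
h(x)\alpha+\mathbb E\omega-O\big(\nu(1+x)(\mathbb EX+1/\lambda)\big).\tag{18}
$$

Let $\varepsilon=c\min(\eta,K/k)$ for a small absolute $c$. We will show that, for large $\lambda$, every interdeparture cycle has conditional expected excess greater than $\varepsilon$.

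Suppose this fails for a cycle with initial AoI $y\in[0,1]$ and length $W$. Its excess is at least $W^2/2-\rho W-h(1)$, so $\mathbb EW^2\lesssim1$. Admissions occur at rate at most $\lambda$, so the errors in (18) sum to $O(\nu)$. Hence $\mathbb E\sum(h(x)\alpha+\omega)\le2\varepsilon$ over the cycle.

3) *The run without deliveries.* Run the policy from the start of the cycle with all deliveries suppressed. The memory and server status form a Markov chain $\zeta_t$ on at most $2k$ states. Define
$$
Z_t=\inf\{s\ge t:\text{ the server is busy at }s\text{ and no admission occurs in }(s,s+1)\}.
$$
Then $Z=Z_0$ is the start of the first busy phase with $R\ge1$, and $Z_t=Z$ for $t\le Z$.

Given this run, a phase starting at $s\le Z$ also occurs in the true cycle with probability $\prod(1-q(R))$, the product being over the earlier busy phases. This is at least $e^{-4s}$, because $q(R)\le\min(2R,1/2)$. In the suppressed run, therefore,
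$$
\mathbb E\sum_{\text{phases starting by }Z\wedge(y_0+1)}\big(h(x)\alpha+\omega\big)\lesssim\varepsilon.\tag{19}
$$
All expectations in the rest of Steps 3–5 refer to this run.

Put $z=y_0-y$, which lies in $[y_0-1,y_0]$. In $\omega$, the term $g$ penalizes $Z<z$, and the term $(x+t-y_0)^+$ penalizes $Z>z$. So (19) implies
$$
\mathbb E[(Z-z)^2\wedge1]\lesssim\varepsilon,\qquad\Pr(Z<z/2)\lesssim\varepsilon.\tag{20}
$$

Let $u(i)=\mathbb E_ie^{-Z}$ and $N_t=e^{-t}u(\zeta_t)$. Then $N_t$ is the conditional expectation of $e^{-Z_t}$ given the past. Since $Z_t$ is nondecreasing, $N_t$ is a supermartingale. Thus $\beta=u-\mathcal Qu\ge0$, where $\mathcal Q$ is the generator of $\zeta$.

By (20), we have $\mathbb E(N_t-e^{-z})^2\lesssim\varepsilon$ for $t\le z/2$, and
$$
\mathbb E\int_0^{z/2}e^{-t}\beta(\zeta_t)\,dt=\mathbb E\big[e^{-Z}-e^{-Z_{z/2}}\big]\lesssim\varepsilon.\tag{21}
$$
Dynkin's formula for $(N_t-e^{-z})^2$ now gives
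$$
\mathbb E\sum_{t\le z/2}\big(u(\zeta_t)-u(\zeta_{t-})\big)^2\lesssim\varepsilon.\tag{22}
$$

4) *Little time is spent in large clusters.* Put $m=2k/K$ and $d=\sqrt{\varepsilon/m}$. Order the states by $u$, and cut the list into *clusters* at every gap larger than $d/(4k)$. Each cluster has diameter at most $d/2$. By (22), the expected number of cluster changes before $z/2$ is $O(1)$.

Call a cluster *large* if it has at least $K$ states. There are at most $m$ large clusters. Let $P$ contain one value of $u$ from each, and define $\psi$ by
$$
\psi'(a)=-\big(d-\operatorname{dist}(a,P)\big)^+ .
$$
Then $\psi'$ is nonpositive and $1$-Lipschitz, and it is at most $-d/2$ on large clusters. The total variation of $\psi$ is at most $md^2=\varepsilon$. Dynkin's formula, Taylor's inequality and (22) give
$$
-\varepsilon\le\mathbb E\int_0^{z/2}\psi'(u(\zeta_t))\,\big(u(\zeta_t)-\beta(\zeta_t)\big)\,dt+C\varepsilon .
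$$
With (21), it follows that
$$
\mathbb E\int_0^{z/2}u(\zeta_t)\mathbf 1_{\{\zeta_t\text{ is in a large cluster}\}}\,dt\lesssim\varepsilon/d=\sqrt{m\varepsilon}.
$$
Since $u(\zeta_t)\ge e^{-z}-|N_t-e^{-z}|$, the expected time spent in large clusters before $z/2$ is $\lesssim\sqrt{m\varepsilon}$.

5) *Small clusters are poor timers.* Consider a busy phase that starts in a cluster with fewer than $K$ states. Let $\pi$ be the probability that the chain leaves this cluster before time $R\wedge\nu$ of the phase.

Redirect every such exit to a state that never fires. The result is a timer with at most $K$ states, which agrees with the original up to time $\nu$ except with probability $\pi$. Since $q(R)=q(R\wedge\nu)\le2\nu$, Proposition 3(c) gives
$$
\alpha\ge\kappa\eta\,\mathbb E[R\wedge\nu]-3\nu\pi.\tag{23}
$$

For small $\nu$, we have $h(y+t)\gtrsim1$ whenever $t\ge z/4-\nu$. Each instant of $[z/4,z/3]$ belongs to at least one of the following sets.

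| Instants | Expected length | Reason |
|---|---|---|
| At or after $Z$ | $\lesssim\varepsilon$ | (20) |
| Before $Z$, more than $\nu$ into a phase | $\lesssim\varepsilon$ | (19) |
| Before $Z$, in the first $\nu$ of a busy phase begun in a small cluster | $\lesssim\varepsilon/\eta+O(\nu)$ | (19), (23), Step 4 |
| In a large cluster | $\lesssim\sqrt{m\varepsilon}$ | Step 4 |
| At most $\nu$ after a cluster change | $O(\nu)$ | Step 4 |

Thus $1\lesssim\varepsilon/\eta+\sqrt{\varepsilon k/K}+O(\nu)$. This is false when $c$ is small and $\lambda$ is large. So every cycle has conditional expected excess greater than $\varepsilon$.

6) *Summing over cycles.* The expected excess of a cycle is also at least $\mathbb EW-C$. Together, the two bounds show that it is $\gtrsim\varepsilon\,\mathbb EW$. The values of $h$ telescope across cycles, so $\Delta-\rho\gtrsim\varepsilon$ for every $k$-state policy. Comparison with (17) completes the proof. ∎

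Propositions 1 and 2 give the upper bounds in (1) and (2), and Proposition 4 gives the lower bound in (2). In Proposition 5, take $K=\lceil(k\ln k)^{2/3}\rceil$. Both $\eta$ and $K/k$ then have order $(\ln^2k/k)^{1/3}$, which gives the lower bound in (1). This proves Theorem 1. Solving (1) and (2) for $k$ gives Corollary 1.

## V. Conclusions

We determined, up to constant factors, how much memory a Markov preemption policy without a clock needs in a single-source M/G/1/1 queue. A number of states that depends only on the desired accuracy suffices for every arrival rate and service time distribution. In the worst case, a factor $1+\varepsilon$ requires $\Theta(\varepsilon^{-2}\ln^2(1/\varepsilon))$ states for the average PAoI and $\Theta(\varepsilon^{-3}\ln^2(1/\varepsilon))$ states for the average AoI. The extra factor $1/\varepsilon$ is the cost of tracking the staleness of the sink while timing the packet in service.
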